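# PMI Sequences Are Optimal Distance Certificates of Strong Structural Controllability for Two Leaders but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance-based lower bound on the dimension of the strong structurally controllable subspace (SSCS) is the length $\delta$ of a longest pseudo-monotonically increasing (PMI) sequence of distance-to-leaders vectors. Such a sequence is a certificate, valid in every network in which its vectors occur. We ask whether the vectors of a network can certify more than $\delta$. We consider connected undirected networks with Laplacian dynamics and positive weights. Let $\beta$ be the least dimension of SSCS over networks of any size that contain all the vectors of a given network. We prove that $\beta=\delta$ for two leaders, and obtain a formula for this number that can be evaluated in linear time. For every number of leaders $m\ge3$, there are networks with $\beta>\delta$. The worst-case ratio $\beta/\delta$ lies between $\Omega(m/\log m)$ and $2m$, and it is $\Theta(m/\log m)$ when the leaders are pairwise adjacent.

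## I. Introduction

In many networks the interconnections are known and their strengths are not. The dimension $\gamma$ of the strong structurally controllable subspace (SSCS) measures how much of such a network the leaders control under the least favorable edge weights. A widely used lower bound on $\gamma$ records, for each node, its vector of distances to the leaders, and takes the length $\delta$ of a longest pseudo-monotonically increasing (PMI) sequence of these vectors [2]. Shabbir, Abbas, Yazıcıoğlu and Koutsoukos [1] gave exact and greedy algorithms for $\delta$. Their algorithms discard the graph and work only with a finite set of points in $\mathbb Z^m$, where $m$ is the number of leaders.

Information can therefore be lost in two places: when the graph is replaced by the point set, and when the point set is replaced by a PMI sequence. The first loss is understood to be real, since zero forcing sometimes gives a better bound [6]. This paper concerns the second. *Is a longest PMI sequence the most that the occurrence of these points can certify?*

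To make this precise, let $\beta$ be the minimum of $\gamma$ over all networks in which the given points occur. These networks may have any number of nodes and may contain further points. Then $\delta\le\beta\le\gamma$. Proving $\beta=\delta$ requires, for every point set that arises from a graph, a weighted network that contains all the points and has only $\delta$ controllable dimensions.

*Contributions:* All results are for connected undirected networks with positive weights.

- For two leaders, $\beta=\delta$ (Theorem 4.5). Thus no bound that is a nondecreasing function of the point set can improve on PMI sequences. The proof also computes $\delta$ in $O(n)$ time from the distances of the $n$ nodes, compared with $O(n^2)$ in [1].
- For every $m\ge3$, the ratio $\beta/\delta$ can be arbitrarily close to $3/2$. For large $m$, it can be at least $m/(80\log_2m)$ (Theorem 5.3).
- The ratio is at most $64m/\ln m$ when $m\ge2$ and the leaders are pairwise adjacent, as they are in these examples (Theorem 5.5). It is less than $2m$ in every network (Theorem 5.6).

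### A. Related Work

Distance bounds appear in [3] and, in the PMI form, in [2]. They were extended to target controllability in [4]. Zero forcing [5] gives a different bound, and the two were combined in [6]; see [7] for a recent survey. Both the zero forcing bound and the combined bound use the edges of the graph. In these works the distance bound is called tight because some networks attain it. To our knowledge, its optimality for a given set of vectors has not been studied.

Our two-leader construction lets pendant paths share eigenvalues. This mechanism underlies the linear superposition principle for trees, introduced by Johnson, Li and Walker [8] and proved sufficient by Wakhare and Johnson [9] using the implicit function theorem. We need rational entries and graphs with triangles, so we instead arrange the conditions to be solvable one node at a time. We also use Stieltjes continued fractions, rescaling by a positive vector, equitable partitions, and Kron reduction [10], all of which are classical.

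For $m\ge3$, we reduce to the gap between the minimum rank of a pattern and the size of its largest triangular subpattern. Related gaps are studied in tropical algebra [11], [12]. The two estimates on random patterns that we use are standard [13], [14].

Section II fixes notation, and Section III gives tools for building networks. Section IV treats two leaders, Section V treats three or more, and Section VI concludes.

## II. Preliminaries

A *network* is a simple connected undirected graph $G=(V,E)$ on $n\ge2$ nodes, with distinct ordered leaders $V_\ell=\{\ell_1,\dots,\ell_m\}$. The remaining nodes are *followers*. We write $[t]=\{1,\dots,t\}$, and $e_v$ denotes a standard basis vector.

### A. Strong Structural Controllability and the Distance Bound

Positive edge weights $w$ define the Laplacian $(L_wy)_v=\sum_{u\sim v}w_{uv}(y_v-y_u)$. The dynamics are $\dot\xi=-L_w\xi+Bu$, where $B=[e_{\ell_1}\cdots e_{\ell_m}]$. The controllable subspace is the smallest $L_w$-invariant subspace containing the columns of $B$. Its minimum dimension over all $w$ is the *dimension of SSCS*, denoted $\gamma(G,V_\ell)$.

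The *distance-to-leaders vector* of a node $v$ is $D_v=(d(\ell_1,v),\dots,d(\ell_m,v))$. Let $X(G)=\{D_v:v\in V\}$. A sequence of vectors is *PMI* if each member has a coordinate in which it is strictly smaller than all later members. The greatest length of a PMI sequence in $X(G)$ is $\delta(G,V_\ell)$.

**Theorem 2.1** [2]. *Every network satisfies $\delta(G,V_\ell)\le\gamma(G,V_\ell)$.*

We also use the fact behind this theorem, which follows by expanding matrix powers over walks:

$$[(-L_w)^a]_{v\ell}=0\ \text{ if } a<d(\ell,v),\qquad [(-L_w)^a]_{v\ell}>0\ \text{ if } a=d(\ell,v).\tag{1}$$

### B. Distance Certificates

**Definition** *(Certified dimension).* For a network with $m$ leaders, let

$$\beta(G,V_\ell)=\min\{\gamma(G',V'_\ell):X(G')\supseteq X(G)\},$$

where $(G',V'_\ell)$ ranges over all networks with $m$ leaders.

By Theorem 2.1, $\delta\le\beta\le\gamma$. Moreover, $\beta$ is the largest lower bound on $\gamma$ that depends only on $X(G)$ and is nondecreasing under inclusion. Indeed, any such bound $f$ satisfies $f(X(G))\le f(X(G'))\le\gamma(G',V'_\ell)$. For one leader, a path shows at once that $\beta=\delta$.

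## III. Building Networks with Prescribed Distances

It is convenient to work first with matrices whose diagonals are unconstrained.

**Definition** *(Model).* A *model* on a graph $H$ is a pair $(M,W)$ of rational matrices indexed by its nodes. The matrix $M$ is diagonal with positive diagonal entries. The matrix $W$ is symmetric, and its off-diagonal entries are positive on edges and zero elsewhere.

We put $A=M^{-1}W$. This matrix is self-adjoint for the inner product $y^TMy'$. When $H$ has leaders, $A_{FF}$ and $A_{F\ell}$ denote the follower–follower and follower–leader blocks.

**Lemma 3.1.** *Let $(M,W)$ be a model on a network $H$, and let $U$ be an $A$-invariant subspace containing $e_\ell$ for every leader $\ell$. Then there is a network $G'$ with $X(G')=X(H)$ and $\gamma(G',V'_\ell)\le\dim U$.*

*Proof:* Take a large rational $\lambda$. Set $\varphi=1$ on the leaders and $\varphi_F=(\lambda I-A_{FF})^{-1}A_{F\ell}\mathbf 1$. Choose $c$ with $A_{FF}+cI\ge0$ entrywise, and expand the inverse in powers of this matrix. Since $H$ is connected, the expansion shows that $\varphi$ is positive. It is rational, and $(A\varphi)_v=\lambda\varphi_v$ at every follower.

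Choose $N>0$ so that $n_v=NM_{vv}\varphi_v^2$ is an integer for every follower, and put $n_\ell=1$ for every leader. Form $G'$ by replacing each node $v$ with $n_v$ nonadjacent copies. For each edge $uv$, join every copy of $u$ to every copy of $v$ with weight

$$N\varphi_u\varphi_vW_{uv}/(n_un_v).$$

Every copy of $v$ has the same distances to the leaders as $v$.

For a vector $y$ on $H$, let $\hat y$ take the value $y_v/\varphi_v$ on the copies of $v$. At a copy of a follower $v$, the vector $L_w\hat y$ equals

$$\sum_uA_{vu}\frac{\varphi_u}{\varphi_v}\Big(\frac{y_v}{\varphi_v}-\frac{y_u}{\varphi_u}\Big)=\frac{(\lambda y-Ay)_v}{\varphi_v}.$$

Thus $L_w\hat y$ and $\widehat{\lambda y-Ay}$ differ only at the leaders. The space $\{\hat y:y\in U\}$ contains every $e_\ell$, so it is $L_w$-invariant and contains the controllable subspace. ∎

In particular, let $K$ be an $A_{FF}$-invariant space containing the columns of $A_{F\ell}$. Then the lemma applies to $U=\mathbb R^{V_\ell}\oplus K$ and gives

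$$\gamma(G',V'_\ell)\le m+\dim K.\tag{2}$$

The next lemma is the classical Stieltjes construction, carried out over $\mathbb Q$.

**Lemma 3.2.** *Let $r\in\mathbb Q(z)$ have the form $\sum_{j=1}^fc_j/(z-\zeta_j)$, with $c_j>0$ and distinct real $\zeta_j$. The path on $f$ nodes has a model with $W=1$ on its edges and*

$$e_1^T(zM-W)^{-1}e_1=r(z).$$

*The roots of $\det(zM-W)$ are exactly the $\zeta_j$, and the corresponding nonzero null vectors have nonzero first entry.*

*Proof:* The function $r$ has negative derivative away from its poles, and it has one zero between each two consecutive poles. Hence $1/r=\mu z-a-r_1$, where $\mu>0$ and $a$ are rational and $r_1$ has the same form with $f-1$ poles. Put $M_{11}=\mu$ and $W_{11}=a$, and realize $r_1$ on the remaining nodes by induction. The identity follows by taking a Schur complement.

The determinant has degree $f$ and vanishes at all $f$ poles. A null vector with first entry zero vanishes by the three-term recurrence. ∎

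## IV. Optimality of the Distance Bound for Two Leaders

In this section $m=2$, $X=X(G)$ and $h=d(\ell_1,\ell_2)$. For $x\in X$, define its *position* and its *excess* by

$$s(x)=x_1-x_2+h,\qquad \varepsilon(x)=x_1+x_2-h.$$

These two numbers determine $x$ and have the same parity. The triangle inequality gives $0\le s(x)\le2h$ and $\varepsilon(x)\ge0$. A shortest path between the leaders supplies a vector of excess zero at every even position. Put

$$k=\max\{x_1+y_2+2:\ x,y\in X,\ s(x)<s(y)\},\qquad t=k-h-1.\tag{3}$$

The pair $(0,h),(1,h-1)$ shows that $t\ge0$. We will prove $k\le\delta$ and $\beta\le k$.

**Lemma 4.1.** *There is a PMI sequence of length $k$.*

*Proof:* Let $x,y$ attain the maximum in (3), and put $c=x_1-x_2$. Take a shortest path from $\ell_1$ to a node with vector $x$. The difference of the two coordinates is nondecreasing along it, so each of its vectors $u$ has $u_1-u_2\le c$. Similarly, each vector $v$ on a shortest path from $\ell_2$ to a node with vector $y$ has $v_1-v_2\ge c+1$.

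Give $u$ the key $u_1$ and $v$ the key $v_2+c+\frac12$, and sort these $k$ vectors by key. If $v$ follows $u$, then $v_1\ge v_2+c+1>u_1$. If $u$ follows $v$, then $u_2\ge u_1-c>v_2$. So the sequence is PMI, using coordinate 1 on the first path and coordinate 2 on the second. ∎

For the upper bound we build a comb, with a pendant path, or *tooth*, at each position. The teeth will be long enough to contain all of $X$, and their eigenvalues will lie in $[t]$. Every repeated use of an eigenvalue will produce an eigenvector that vanishes at both leaders.

### A. Assigning Eigenvalues to Positions

Put $b(x)=\varepsilon(x)-t+1$. We have $2x_1=s(x)+\varepsilon(x)$ and $2y_2=2h-s(y)+\varepsilon(y)$, so (3) gives

$$b(x)+b(y)\le|s(x)-s(y)|\qquad\text{whenever } s(x)\ne s(y).\tag{4}$$

For any $x\in X$, there is a $y$ of excess zero with $0<|s(x)-s(y)|\le2$. Hence (4) also gives $\varepsilon(x)\le2t$.

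Let $X'$ consist of the vector of largest excess at each occupied position. Define

$$C=\{c\in\mathbb Z:\ c\equiv t-1\ (\mathrm{mod}\ 2),\ \ |c-s(x)|\ge b(x)\text{ for all }x\in X'\},$$

$$\rho(s)=t-\operatorname{dist}(s,C)\qquad(s\in\mathbb Z).$$

All congruences below are modulo 2. The set $C$ is nonempty and its elements have equal parity. Thus $\rho$ changes by exactly one at each step, $\rho(s)\equiv s+1$, and every local maximum of $\rho$ has value $t$. Call a local minimum of $\rho$ a *valley*. Define the disjoint sets

$$R_s=\{j\in[t]:j\le\rho(s),\ j\equiv\rho(s)\},$$

$$\Lambda_s=\begin{cases}[t]\setminus R_s&\text{if $s$ is a valley},\\ \{j\in[t]:j<\rho(s),\ j\not\equiv\rho(s)\}&\text{otherwise.}\end{cases}$$

The set $\Lambda_s$ will be the spectrum of tooth $s$. The first lemma shows that the teeth are long enough.

**Lemma 4.2.** *Every $x\in X$ satisfies $|\Lambda_{s(x)}|\ge\lceil\varepsilon(x)/2\rceil$.*

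*Proof:* Note that $s(y)\pm b(y)\equiv t-1$ for every $y\in X$. If $y\in X'$ and $b(y)\ge1$, then (4) and the triangle inequality give

$$s(y)\pm b(y)\in C.\tag{5}$$

We may assume that $x\in X'$. Write $s,b,\varepsilon$ for its values.

Suppose that $b\ge1$. By (5), $s$ is a valley, and $\rho(s)=t-b=2t-1-\varepsilon\ge-1$. Hence

$$|\Lambda_s|=t-\lceil\rho(s)/2\rceil=\lceil\varepsilon/2\rceil.$$

Suppose that $b\le0$. We claim that $\operatorname{dist}(s,C)\le-b$. If $|s-s(y)|<b(y)$ for some $y\in X'$, then $y\ne x$, and (5) and (4) give

$$\operatorname{dist}(s,C)\le b(y)-|s-s(y)|\le-b.$$

Otherwise, all the numbers $|s-s(y)|-b(y)$ with $y\in X'$ are nonnegative, and they are congruent to $s-t+1\equiv b$. So $s\in C$ if $b$ is even, and $s+1\in C$ if $b$ is odd. This proves the claim.

It follows that $\rho(s)\ge t+b=\varepsilon+1$. Therefore $|\Lambda_s|\ge\lceil(\rho(s)-1)/2\rceil\ge\lceil\varepsilon/2\rceil$. ∎

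**Definition** *(Link).* For $j\in[t]$, a *$j$-link* is a pair of positions $0\le p<q\le2h$ such that $j\in\Lambda_p\cap\Lambda_q$ and $j\notin\Lambda_s$ for $p<s<q$.

**Lemma 4.3.** *For each $j$-link $(p,q)$, exactly one position $i$ with $p<i<q$ has $j\in R_i$. Every other position $s$ with $p<s<q$ has $\rho(s)<j\le\rho(i)$.*

*Proof:* If $j\notin\Lambda_s\cup R_s$, then $\rho(s)<j$ and $s$ is not a valley. It remains to prove that $i$ exists and is unique.

If $\rho(p)>j$, then $j\in R_{p+1}$. In particular $p+1\ne q$, and we may take $i=p+1$. The case $\rho(q)>j$ is symmetric. Otherwise both $p$ and $q$ are valleys. There is then a local maximum $i$ strictly between them, and $\rho(i)=t\ge j$ forces $j\in R_i$.

Suppose that $i<i'$ are two consecutive such positions. By parity they are not adjacent. The positions between them have $\rho<j$, so one of these positions is a valley. This contradicts the first sentence of the proof. ∎

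### B. Making Every Link Resonate

Call a function $g_s$ *admissible* at position $s$ if

$$g_s(z)=\mu_sz+\alpha_s-\sum_{j\in\Lambda_s}\frac{c_{sj}}{z-j},\tag{6}$$

where all coefficients are rational, every $c_{sj}$ is positive, and

- $\mu_s>0$ if $s$ is even;
- $\mu_s=0$ and $\alpha_s>0$ if $s$ is odd.

The *matrix of a $j$-link* $(p,q)$ is the tridiagonal matrix indexed by $p<s<q$, with diagonal entries $g_s(j)$ and with $-1$ on the two adjacent diagonals.

**Lemma 4.4.** *There are admissible functions $g_0,\dots,g_{2h}$ for which the matrix of every link is singular.*

*Proof:* We first show that an admissible $g_s$ can take any prescribed rational values on $R_s$ while satisfying

$$|g_s(j)|>2\qquad\text{for all }j\in[t]\setminus(\Lambda_s\cup R_s).\tag{7}$$

For $j\in\Lambda_s$, put $j^+=j+1$ if $j<\rho(s)$, and $j^+=j+\frac12$ otherwise. Define

$$g^*(z)=\eta(z)\prod_{j\in\Lambda_s}\frac{z-j^+}{z-j},\qquad
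\eta(z)=\begin{cases}1&s\text{ odd},\\ z-1&s\text{ even},\ \rho(s)\ge1,\\ z&s\text{ even},\ \rho(s)<1.\end{cases}$$

The zeros and poles of $g^*$ alternate, and each pole is followed by a zero. So every residue is negative. Together with the behavior at infinity, this shows that $g^*$ is admissible. Since $\rho(s)\equiv s+1$, its zeros in $[t]$ are exactly the elements of $R_s$.

By interpolation, some function $P(z)/\prod_{j\in\Lambda_s}(z-j)$ with $P\in\mathbb Q[z]$ and $\deg P<|R_s|$ takes the prescribed values on $R_s$. It is bounded at infinity because $|R_s|\le|\Lambda_s|+1$. Adding a sufficiently large rational multiple of $g^*$ preserves these values, makes the function admissible, and ensures (7).

Now choose the functions in order of nondecreasing $\rho$, always maintaining (7). Consider the choice of $g_i$. For each $j\in R_i$, the position $i$ lies strictly inside at most one $j$-link. If there is none, prescribe $g_i(j)=0$.

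If there is one, Lemma 4.3 shows that all other diagonal entries of its matrix are already fixed and have absolute value greater than 2. The determinant is affine in $g_i(j)$. The coefficient of $g_i(j)$ is the product of the determinants of two strictly diagonally dominant blocks, where an empty block contributes 1. This coefficient is nonzero, so one rational value of $g_i(j)$ makes the matrix singular. Prescribe that value. By Lemma 4.3, every link is handled in this way. ∎

We can now prove the main result.

**Theorem 4.5.** *Every network with two leaders satisfies*

$$\beta(G,V_\ell)=\delta(G,V_\ell)=\max\{x_1+y_2+2:\ x,y\in X(G),\ x_1-x_2<y_1-y_2\}.$$

*This number can be computed from the distance-to-leaders vectors in $O(n)$ time.*

*Proof:* By Lemma 4.1, the equalities follow once we show $\beta\le k$. Take the functions from Lemma 4.4.

*The network.* Start with a *spine* path on nodes $0,1,\dots,2h$, and put $M_{ss}=\mu_s$ and $W_{ss}=-\alpha_s$. Let tooth $s$ be the path that Lemma 3.2 associates with the sum in (6). It has $|\Lambda_s|$ nodes. If it is nonempty, join its first node to $s$. Put $W=1$ on all edges.

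The odd spine nodes have $M_{ss}=0$, and we eliminate them. At such a node, the equation $(zM-W)y=0$ says that $y_s$ is the sum of the neighboring values divided by $\alpha_s$. Substituting this expression adds $1/\alpha_s>0$ to every entry of $W$ in the block indexed by the neighbors of $s$.

The result is a model on a graph $H$. The even spine nodes form a path of length $h$, whose ends $0$ and $2h$ are the leaders. A nonempty tooth at an odd position $s$ is joined by its first node to both $s-1$ and $s+1$. We have

$$|V(H)|=h+1+\sum_{s=0}^{2h}|\Lambda_s|.$$

In $H$, the spine node $s$ has position $s$ and excess zero. The $a$-th node of tooth $s$ has position $s$. Its excess is $2a$ for even $s$ and $2a-1$ for odd $s$. Lemma 4.2 therefore gives $X\subseteq X(H)$.

*The uncontrollable modes.* For each $j$-link $(p,q)$, we construct a solution of $(jM-W)y=0$ on the comb before elimination.

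1. On the spine nodes $p<s<q$, take a nonzero null vector of the link's matrix. The three-term recurrence shows that $y_{p+1}\ne0$ and $y_{q-1}\ne0$.
2. On each tooth $s$ with $p<s<q$, solve the tooth's equations given $y_s$. This is possible because $j\notin\Lambda_s$.
3. On teeth $p$ and $q$, take null vectors for the eigenvalue $j$, scaled to have first entries $-y_{p+1}$ and $-y_{q-1}$ respectively.
4. Set all other entries to zero, including $y_p$ and $y_q$.

At a spine node $p<s<q$, the equation becomes $g_s(j)y_s=y_{s-1}+y_{s+1}$, which holds by step 1. At $p$ and at $q$, the two nonzero neighboring values cancel. The remaining equations hold by construction.

Restricting $y$ to $H$ thus gives an eigenvector of $A$ with eigenvalue $j$. It vanishes at both leaders, since neither $0$ nor $2h$ lies strictly between $p$ and $q$.

*The count.* For fixed $j$, order the links from left to right. The eigenvector for $(p,q)$ is nonzero on tooth $q$, where all earlier ones vanish. So these eigenvectors are independent, and those for different $j$ lie in different eigenspaces.

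A value that occurs in $\nu$ of the sets $\Lambda_0,\dots,\Lambda_{2h}$ has at least $\nu-1$ links. Hence we have at least $\sum_s|\Lambda_s|-t$ independent eigenvectors. Their orthogonal complement $U$ with respect to $M$ is $A$-invariant, contains $e_{\ell_1}$ and $e_{\ell_2}$, and satisfies

$$\dim U\le h+1+t=k.$$

Lemma 3.1 now gives $\beta\le k$.

Finally, to evaluate the formula, group the vectors by position. Then scan the $2h+1$ positions while maintaining the largest $x_1$ seen at an earlier position. ∎

The Appendix carries out the construction on an example.

**Remark 4.6.** The theorem does not assert that $\gamma=\delta$ in $G$ itself. Add a node adjacent to all nodes of a long path, and take it and one end of the path as leaders. They form a zero forcing set, so $\gamma=n$ [5]. Yet only four vectors occur, and $\beta=\delta=4$.

## V. Bounds for Three or More Leaders

### A. Distances Can Certify More than PMI Sequences

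Let $\mathcal F$ be a family of nonempty subsets of $[m]$. A sequence of its members is *triangular* if each member has an element that lies in no later member. Let $\tau(\mathcal F)$ be the greatest length of such a sequence. Let $r(\mathcal F)$ be the least rank of a nonnegative matrix with $m$ rows whose column supports are the members of $\mathcal F$.

Suppose that the leaders are pairwise adjacent. The *level* $\sigma\ge1$ of a follower $v$ is the smallest coordinate of $D_v$. Its *support* is the set of coordinates equal to $\sigma$. All other coordinates equal $\sigma+1$. Let $\tau_\sigma$ be the value of $\tau$ for the family of supports at level $\sigma$.

**Lemma 5.1.** *If the leaders are pairwise adjacent, then $\delta=m+\sum_\sigma\tau_\sigma$.*

*Proof:* List the leaders, followed by a longest triangular sequence from each level, in increasing order of level. The resulting sequence is PMI. Conversely, the members of a PMI sequence at level $\sigma$ have coordinates in $\{\sigma,\sigma+1\}$, so their supports form a triangular sequence. ∎

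For $T\ge1$, define $G(\mathcal F,T)$ as follows. The leaders form a clique. For each $S\in\mathcal F$, add a path on $T$ nodes and join its first node to the leaders $\ell_i$ with $i\in S$.

**Proposition 5.2.** *The network $G(\mathcal F,T)$ has $\delta=m+T\tau(\mathcal F)$ and $\beta=\gamma=m+Tr(\mathcal F)$.*

*Proof:* The family of supports at each level $\sigma\in[T]$ is $\mathcal F$, so Lemma 5.1 gives $\delta$.

Take any weighted network containing these vectors. In the matrix $[B\ \ (-L_w)B\ \cdots\ (-L_w)^TB]$, where the exponent $T$ denotes a power, keep one row for each vector. Group the rows by level, with the leaders first. By (1), the result is block upper triangular. Its first diagonal block is $I_m$. Each of the other $T$ diagonal blocks is nonnegative and has row supports $\mathcal F$. Hence $\beta\ge m+Tr(\mathcal F)$.

Conversely, let $Q$ attain $r(\mathcal F)$, scaled so that its columns sum to one. In $G(\mathcal F,T)$, give weight $Q_{iS}$ to the edge from $\ell_i$ to path $S$, and weight one to all other edges. Consider the vectors that are arbitrary on the leaders and whose restriction to each level lies in the row space of $Q$. They form an $L_w$-invariant space of dimension $m+Tr(\mathcal F)$. ∎

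**Theorem 5.3.** *Among networks with $m$ pairwise adjacent leaders:*

*(i) for every $m\ge3$ and $T\ge1$, there is one with $\delta=m+2T$ and $\beta=m+3T$;*

*(ii) for all sufficiently large $m$, there is one with $\beta/\delta\ge m/(80\log_2m)$.*

*Proof:* (i) Take $\mathcal F=\{\{1,2\},\ [m]\setminus\{1\},\ [m]\setminus\{2\}\}$. Every element is missing from exactly one member, so $\tau=2$. In a nonnegative matrix with these supports, the first three rows can be ordered to have zero diagonal and positive off-diagonal entries. Their determinant is then a sum of two positive terms, so $r=3$.

(ii) Let $\mathcal F$ consist of the column supports of a uniformly random $m\times m$ matrix of zeros and ones. With probability tending to one, no column is zero.

A triangular sequence of length $a$ prescribes $a(a+1)/2$ entries, and there are at most $m^{2a}$ choices of its rows and columns. For $a=\lceil4\log_2m\rceil+1$, the probability that one exists is at most $2^{-a}$.

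By [14], $N$ polynomials of degree at most two in $\nu$ variables have at most $\binom{2N+\nu}{\nu}$ zero patterns. Apply this to the entries of a product of an $m\times q$ matrix and a $q\times m$ matrix, with $q=\lfloor m/16\rfloor$. The number of zero patterns of matrices of rank at most $q$ is at most

$$\binom{2m^2+2mq}{2mq}\le\big(e(1+m/q)\big)^{2mq}\le(17e)^{m^2/8}<2^{0.7m^2}.$$

Thus, for large $m$, some family has $r>m/16$ and $\tau\le4\log_2m+1$. With $T=m$, Proposition 5.2 gives $\beta/\delta=(1+r)/(1+\tau)\ge m/(80\log_2m)$. ∎

### B. Upper Bounds on the Gain

We next show that the order $m/\log m$ is best possible for pairwise adjacent leaders.

**Lemma 5.4.** *Let $m\ge2$, $\tau\ge1$ and $\tau(\mathcal F)\le\tau$. Some subspace of $\mathbb R^m$ of dimension at most $16\tau m/\ln m$ contains, for every $S\in\mathcal F$, a nonnegative rational vector with support $S$.*

*Proof:* Put $\theta=m^{1/(2\tau+2)}$. Start with any $J\subseteq[m]$ of size at least $\sqrt m$. While some $S\in\mathcal F$ meets $J$ and has $|J\setminus S|>|J|/\theta$, replace $J$ by $J\setminus S$.

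The sets used, read in reverse order, form a triangular sequence. So there are at most $\tau$ steps, and the final set satisfies $|J|\ge\sqrt m/\theta^\tau=\theta$. Every $S\in\mathcal F$ either misses this set or has $|J\setminus S|\le|J|/\theta$.

In the latter case, the function $i\mapsto\prod_{j\in J\setminus S}(i-j)^2$ on $J$ is nonnegative and has support $J\cap S$. These functions are polynomials of degree at most $2|J|/\theta$. They span a space of dimension at most $2|J|/\theta+1\le3|J|/\theta$.

Remove $J$ and repeat until fewer than $\sqrt m$ coordinates remain. Allow arbitrary values on those coordinates. The direct sum of all these spaces has the required property, and its dimension is at most $3m/\theta+\sqrt m\le4m/\theta$. Finally, $\theta\ge\ln\theta\ge(\ln m)/(4\tau)$. ∎

**Theorem 5.5.** *Every network with $m\ge2$ pairwise adjacent leaders satisfies $\beta\le(64m/\ln m)\,\delta$.*

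*Proof:* The support of a node at level $\sigma+1$ is the union of the supports of its neighbors at level $\sigma$. Consider a triangular sequence of supports from levels at least $\sigma$. Each member can be replaced by a level-$\sigma$ support inside it that contains its distinguished element, and the sequence remains triangular. Thus the supports from all levels at least $\sigma$ together have $\tau$-value $\tau_\sigma$. In particular, $\tau_1\ge\tau_2\ge\cdots$.

For each integer $a\ge0$, apply Lemma 5.4 with $\tau=2^a$ to the supports from all levels with $\tau_\sigma\le2^a$. Call the resulting space $U_a$. For a follower $v$ at level $\sigma$, choose a nonnegative rational vector $q_v\in U_{\lceil\log_2\tau_\sigma\rceil}$ with the same support as $v$. Summing a geometric series gives

$$\dim\operatorname{span}\{q_v:v\text{ has level at least }j\}\le64\,\tau_j\,m/\ln m.\tag{8}$$

Build $H$ from a clique of leaders carrying any model. For each follower $v$ at level $\sigma$, add the path that Lemma 3.2 associates with $\sum_{j=1}^\sigma1/(z-j)$. Join its first node to $\ell_i$, with $W$-entry $q_v(i)$, whenever $q_v(i)>0$. Its last node has vector $D_v$, so $X(G)\subseteq X(H)$.

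On path $v$, write $M^{-1}e_1=\sum_{j=1}^\sigma y_{v,j}$, where $A_{FF}y_{v,j}=jy_{v,j}$. Column $i$ of $A_{F\ell}$ is the sum over $j$ of the vectors

$$\sum_{v\text{ of level at least }j}q_v(i)\,y_{v,j}.$$

These vectors, over all $i$ and $j$, span an $A_{FF}$-invariant space. For fixed $j$, the dimension of their span is bounded by (8). The theorem follows from (2) and Lemma 5.1. ∎

For arbitrary leaders we lose only a logarithmic factor.

**Theorem 5.6.** *Every network with $m$ leaders satisfies $\beta\le2m(\delta-1)$.*

*Proof:* Let $D$ be the largest coordinate occurring in $X(G)$. A shortest path of that length from a leader gives $\delta\ge D+1$.

Build $H$ from the subgraph induced by the leaders. For each vector $x$ of a follower, add a center node and join it to each $\ell_i$ by a new path of length $x_i$.

Map each center to a follower with its vector, and map the new paths onto shortest paths of $G$. This map fixes the leaders and sends edges to edges, so it cannot increase distances. Hence the center for $x$ has vector $x$, and no two leaders are closer in $H$ than in $G$.

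They are also no farther apart. A shortest $\ell_i$–$\ell_j$ path in $G$ either uses only leaders, or passes through a follower with some vector $x$ and has length $x_i+x_j$. Thus $X(G)\subseteq X(H)$.

For each center $x$, put $f=\max_ix_i-1$ and write

$$\frac{\prod_{j=0}^f(z-2j-1)}{\prod_{j=1}^f(z-2j)}=z-a-\sum_{j=1}^f\frac{c_j}{z-2j}.\tag{9}$$

The $c_j$ are positive by interlacing. Let $\nu_j=|\{i:x_i>j\}|$. On the $x_i-1$ interior nodes of the $i$-th path, starting next to the center, use Lemma 3.2 for

$$\sum_{j=1}^{x_i-1}\frac{c_j}{\nu_j(z-2j)}.$$

Give the center the diagonal entries $M=1$ and $W=a$. Put $W=1$ on all edges, and give the leaders the diagonal entries $M=1$ and $W=0$.

On the center and these interior nodes, $\det(zM-W)$ is the product of (9) and the determinants of the paths. All its roots therefore lie in $[2D-1]$. Since $A_{FF}$ is diagonalizable, its minimal polynomial has degree at most $2D-1$. The $m$ columns of $A_{F\ell}$ thus generate an invariant space of dimension at most $m(2D-1)$. By (2), $\beta\le2mD\le2m(\delta-1)$. ∎

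## VI. Conclusion

With two leaders, a longest PMI sequence gives the largest controllable dimension that follows from the occurrence of a network's distance-to-leaders vectors. With three or more leaders, the same vectors can certify more. The largest gain is $\Theta(m/\log m)$ for pairwise adjacent leaders, and it lies between $\Omega(m/\log m)$ and $2m$ in general.

Two questions remain open. The first is whether the $O(m/\log m)$ bound holds for arbitrary leaders. The second is whether, for two leaders, knowing that certain vectors are *absent* can improve on $\delta$. Our construction may introduce additional vectors, so it does not decide this.

## Appendix: Illustration of the Two-Leader Construction

The six-node example in [1] has $h=3$ and

$$X=\{(0,3),(1,3),(1,2),(2,2),(2,1),(3,0)\}.$$

Formula (3) gives $k=5$ and $t=1$. The set $C$ consists of the even integers. Hence $\Lambda_s=\{1\}$ for odd $s$ and $\Lambda_s=\emptyset$ for even $s$. The links are $(1,3)$ and $(3,5)$. Their matrices are singular if we take $g_s=z-1$ for even $s$ and $g_s=1-1/(z-1)$ for odd $s$.

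After elimination, $H$ is a chain of three triangles on seven nodes. Here $M=I$, and $W$ equals one on all edges. The diagonal of $W$ equals 3 at spine nodes 2 and 4, and 2 elsewhere.

The vector with value $1$ at spine node 2, value $-1$ on teeth 1 and 3, and zero elsewhere is an eigenvector with eigenvalue 1. The same holds for spine node 4 and teeth 3 and 5. Both eigenvectors vanish at the leaders, which leaves $7-2=5$ dimensions.
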